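# A Short Proof of the Hoa–Phuong–Yen Theorem on the Domain of the Basic Multifunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoa, Phuong and Yen (2005) described the domain of the basic multifunction of a linear fractional vector optimization problem with $m$ criteria in two cases. If the recession cone of the feasible set is a half-line, the domain is compact, has at most $m$ components, and each of its points is joined inside it to a vertex of the weight simplex by a line segment. If every criterion is affine or the reciprocal of an affine function, the domain is a convex polyhedron. This note gives a short proof of both assertions, using only Farkas' lemma and the finite generation of polyhedra. Two examples show that the first assertion fails without its assumption on the recession cone.

## 1. Introduction

A *linear fractional vector optimization problem* (LFVO problem) asks for the efficient points of finitely many ratios of affine functions on a convex polyhedron. Choo and Atkins [1] showed that the efficient set can be disconnected when the polyhedron is unbounded. Building on the optimality conditions of Malivert [7], Yen and Phuong [10] expressed the efficient and weakly efficient sets through the solutions of a family of affine variational inequalities, indexed by a simplex of weights. The solution map of this family is called the *basic multifunction*.

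The main theorem of Hoa, Phuong and Yen [6, Theorem 3.1] describes the domain of this map when the recession cone of the feasible set is a half-line, and when each criterion is affine or the reciprocal of an affine function. Their proof, the only one known to us, has three parts. It quotes the existence theorem of Gowda and Pang [4] for monotone affine variational inequalities. In the half-line case it then shows that the complement of the domain is convex and relatively open. Finally, a barycentric computation shows that each point of a simplex outside a convex subset can be joined to a vertex by a segment missing that subset.

The purpose of this note is to prove the same theorem more simply. There are two observations.

- The matrices involved are skew-symmetric, so each variational inequality is a *finite system of linear inequalities*. One application of Farkas' lemma decides its solvability, and the theorem of Gowda and Pang is not needed.
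- In the half-line case the domain is a finite union of sections of the simplex by closed half-spaces. Each nonempty section is convex and contains a vertex. This replaces both lemmas of [6].

Several ingredients have earlier sources. The criterion in our Lemma 3.1 is the skew-symmetric case of the one in [4]. Our proof of it adapts the classical use of theorems of the alternative for symmetric games [3] and for linear programming duality (see [2] and [9, Proposition 2]). The linear functions $h_j$ of Sec. 3 already occur in [6], where they serve to show that the complement of the domain is open. Once Lemma 3.1 is available, the polyhedral case is deduced as in [6].

Sec. 2 sets up the problem and states the two textbook facts we use. Sec. 3 contains the theorem and its proof. Sec. 4 examines the assumption on the recession cone, and Sec. 5 gives some final remarks.

Throughout, $\operatorname{co}Z$ is the convex hull of $Z$, and $\operatorname{cone}Z$ is the set of nonnegative linear combinations of its elements. We write $\chi(Z)$ for the number of connected components of $Z$, and $[a,b]$ for the segment with ends $a$ and $b$.

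## 2. Preliminaries

Consider the LFVO problem

$$
\text{(P)}\qquad \text{Minimize } (f_1(x),\dots,f_m(x))\ \text{ subject to }\ x\in D:=\{x\in\mathbb R^n: Cx\leqslant d\},
$$

where

$$
f_i(x)=\frac{a_i^Tx+\alpha_i}{b_i^Tx+\beta_i},\qquad a_i,b_i\in\mathbb R^n,\quad \alpha_i,\beta_i\in\mathbb R,
$$

and no denominator vanishes on $D$. We assume $D\neq\emptyset$, since otherwise the domain studied below is empty and there is nothing to prove. The recession cone of $D$ is $0^+D=\{v: Cv\leqslant0\}$.

Let $e^1,\dots,e^m$ be the unit vectors of $\mathbb R^m$, and let $\Lambda=\operatorname{co}\{e^1,\dots,e^m\}$. For $\lambda\in\mathbb R^m$ put

$$
T_\lambda(x)=\sum_{i=1}^m\lambda_i\big[(b_i^Tx+\beta_i)a_i-(a_i^Tx+\alpha_i)b_i\big]=M(\lambda)x+q(\lambda),
$$

where

$$
M(\lambda)=\sum_{i=1}^m\lambda_i(a_ib_i^T-b_ia_i^T),\qquad q(\lambda)=\sum_{i=1}^m\lambda_i(\beta_ia_i-\alpha_ib_i).
$$

Both $M(\lambda)$ and $q(\lambda)$ are linear in $\lambda$. Since $M(\lambda)$ is skew-symmetric,

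$$
\langle M(\lambda)u,u\rangle=0\quad\text{for all }u\in\mathbb R^n. \tag{2.1}
$$

**Definition 2.1** (see [6]). The *basic multifunction* of (P) assigns to $\lambda\in\Lambda$ the set

$$
F(\lambda)=\{x\in D:\ \langle T_\lambda(x),y-x\rangle\geqslant0\ \text{ for all }y\in D\}.
$$

Its *domain* is $\operatorname{dom}F=\{\lambda\in\Lambda:F(\lambda)\neq\emptyset\}$.

By [7, 10], the weakly efficient set of (P) is the image of $\Lambda$ under $F$, and the efficient set is the image of the relative interior of $\Lambda$. This explains the interest in $F$, but it is not used below. We need only the following two facts.

**Theorem 2.1** (Minkowski–Weyl; see [8, Theorems 19.1 and 19.5]). *There are points $z^1,\dots,z^k\in D$ and vectors $v^1,\dots,v^s$ such that*

$$
D=\operatorname{co}\{z^1,\dots,z^k\}+0^+D,\qquad 0^+D=\operatorname{cone}\{v^1,\dots,v^s\}. \tag{2.2}
$$

**Theorem 2.2** (Farkas; see [8, Theorem 22.1]). *If $g_1,\dots,g_N$ are affine functions on $\mathbb R^n$ and the system $g_1\geqslant0,\dots,g_N\geqslant0$ has no solution, then some nonnegative linear combination of the $g_i$ is a negative constant.*

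Adjoining the inequalities $d-Cx\geqslant0$ to the system gives the form we use: *if the system has no solution in $D$, then some nonnegative linear combination of the $g_i$ is negative at every point of $D$.*

## 3. Structure of the Domain

We prove the following result in full.

**Theorem 3.1** (Hoa, Phuong and Yen [6]). *Let $F$ be the basic multifunction of* (P).

(i) *Suppose that $0^+D=\operatorname{cone}\{\bar v\}$ with $\bar v\neq0$. Then $\operatorname{dom}F$ is compact and $\chi(\operatorname{dom}F)\leqslant m$. Furthermore, for every $\lambda\in\operatorname{dom}F$ there is a vertex $e^i$ of $\Lambda$ with $[\lambda,e^i]\subset\operatorname{dom}F$.*

(ii) *Suppose that, for each $i$, one of the functions $b_i^Tx+\beta_i$ and $a_i^Tx+\alpha_i$ is identically $1$. Then $\operatorname{dom}F$ is a convex polyhedron.*

Fix any representation (2.2). One lemma serves for both assertions.

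**Lemma 3.1.** *A weight $\lambda\in\Lambda$ lies in $\operatorname{dom}F$ if and only if there is $x^0\in D$ with $\langle T_\lambda(x^0),v^l\rangle\geqslant0$ for $l=1,\dots,s$.*

*Proof.* If $x^0\in F(\lambda)$, take $y=x^0+v^l$ in Definition 2.1.

Conversely, let $x^0$ be as stated and suppose that $F(\lambda)=\emptyset$. By (2.2), any $x\in D$ satisfying

$$
\langle T_\lambda(x),z^j-x\rangle\geqslant0\quad(j=1,\dots,k),\qquad \langle T_\lambda(x),v^l\rangle\geqslant0\quad(l=1,\dots,s)
$$

belongs to $F(\lambda)$, so this system has no solution in $D$. Its left-hand sides are affine in $x$, because the only quadratic term vanishes by (2.1). Farkas' lemma therefore gives $p_j\geqslant0$ and $t_l\geqslant0$ such that

$$
\sum_{j=1}^k p_j\langle T_\lambda(x),z^j-x\rangle+\sum_{l=1}^s t_l\langle T_\lambda(x),v^l\rangle<0\quad\text{for all }x\in D. \tag{3.1}
$$

Taking $x=x^0$ shows that the $p_j$ are not all zero, so we may rescale to have $\sum_jp_j=1$. Then $y:=\sum_jp_jz^j+\sum_lt_lv^l$ lies in $D$, and (3.1) reads $\langle T_\lambda(x),y-x\rangle<0$ for all $x\in D$. This is false for $x=y$. ∎

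*Proof of Theorem 3.1.* (i) Take $s=1$ and $v^1=\bar v$ in (2.2), and define the linear functions $h_j(\lambda)=\langle T_\lambda(z^j),\bar v\rangle$. Every $x\in D$ has the form $\sum_jp_jz^j+t\bar v$ with $p_j\geqslant0$ and $\sum_jp_j=1$. By (2.1),

$$
\langle T_\lambda(x),\bar v\rangle=\sum_jp_jh_j(\lambda).
$$

Thus the maximum of $\langle T_\lambda(\cdot),\bar v\rangle$ on $D$ is $\max_jh_j(\lambda)$, and Lemma 3.1 gives

$$
\operatorname{dom}F=\Lambda_1\cup\dots\cup\Lambda_k,\qquad \Lambda_j:=\{\lambda\in\Lambda:h_j(\lambda)\geqslant0\}. \tag{3.2}
$$

Each $\Lambda_j$ is compact and convex, so $\operatorname{dom}F$ is compact. If $\lambda\in\Lambda_j$, then $\sum_i\lambda_ih_j(e^i)=h_j(\lambda)\geqslant0$, so $h_j(e^i)\geqslant0$ for some $i$. Hence $[\lambda,e^i]\subset\Lambda_j\subset\operatorname{dom}F$. In particular, every component of $\operatorname{dom}F$ contains one of the $m$ vertices, and $\chi(\operatorname{dom}F)\leqslant m$.

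(ii) For each $i$ we have $b_i=0$ or $a_i=0$, so $M(\lambda)=0$. By Lemma 3.1,

$$
\operatorname{dom}F=\{\lambda\in\Lambda:\langle q(\lambda),v^l\rangle\geqslant0,\ \ l=1,\dots,s\},
$$

which is a convex polyhedron because $q$ is linear. ∎

**Example 3.1.** In the problem of Choo and Atkins [1],

$$
D=[2,+\infty)\times[0,4],\qquad f_1(x)=\frac{-x_1}{x_1+x_2-1},\qquad f_2(x)=\frac{-x_1}{x_1-x_2+3}.
$$

Take $z^1=(2,0)$, $z^2=(2,4)$ and $\bar v=(1,0)$. Then $h_1(\lambda)=\lambda_1-3\lambda_2$ and $h_2(\lambda)=\lambda_2-3\lambda_1$. By (3.2), $\operatorname{dom}F$ consists of the weights with $\lambda_1\geqslant3/4$ or $\lambda_1\leqslant1/4$, in agreement with [6, Example 3.1].

## 4. Role of the Recession Cone

Question 1 of [6] asks whether $\Lambda\setminus\operatorname{dom}F$ is convex and relatively open for an arbitrary recession cone. Question 2 asks the same about the conclusion of Theorem 3.1(i). Lemma 3.1 shows that both answers are negative. In the two examples below, $m=2$ and $D=\mathbb R^2_+$, so $\lambda\in\operatorname{dom}F$ exactly when $T_\lambda(x)\in\mathbb R^2_+$ for some $x\in\mathbb R^2_+$.

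**Example 4.1.** Let $f_1(x)=x_1-x_2$ and $f_2(x)=x_2-x_1$. Then $T_\lambda(x)=(\lambda_1-\lambda_2,\ \lambda_2-\lambda_1)$, so $\operatorname{dom}F=\{(1/2,1/2)\}$. The domain contains no vertex of $\Lambda$, and its complement is not convex.

**Example 4.2.** Let $f_1(x)=x_1/(x_2+1)$ and $f_2(x)=-x_1$. Then

$$
T_\lambda(x)=\big(\lambda_1(x_2+1)-\lambda_2,\ -\lambda_1x_1\big).
$$

If $\lambda_1>0$, the point $x=(0,\lambda_2/\lambda_1)$ gives $T_\lambda(x)=(\lambda_1,0)\in\mathbb R^2_+$. If $\lambda_1=0$, then $T_\lambda\equiv(-1,0)$. Hence $\operatorname{dom}F=\Lambda\setminus\{(0,1)\}$. The domain is not compact, and its complement is not relatively open.

Nonclosed domains are already known in the wider class of skew-symmetric affine vector variational inequalities; see the proof of [5, Theorem 3.2].

## 5. Concluding Remarks

The proof of Theorem 3.1(i) uses only two properties of the data: $M(\lambda)$ is skew-symmetric, and $M(\lambda)$ and $q(\lambda)$ are linear in $\lambda$. It therefore applies to any family of affine variational inequalities with these properties on a polyhedron whose recession cone is a half-line. For such a family, formula (3.2) computes the domain directly from $z^1,\dots,z^k$ and $\bar v$.

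The examples of Sec. 4 do not violate the inequality $\chi(\operatorname{dom}F)\leqslant m$. This note does not decide whether that inequality holds for LFVO problems with arbitrary recession cones, nor does it address the corresponding bounds for the efficient sets raised in [6].
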